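\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{question}{Question}[section]
\theoremstyle{definition}
\newtheorem{notation}{Notation}[section]
\newtheorem{properties}{Properties}[section]
\numberwithin{equation}{section}
\newcommand{\T}{\mathcal T}
\newcommand{\NN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\lft}{left}
\DeclareMathOperator{\rgt}{right}
\DeclareMathOperator{\nxt}{next}

\begin{document}
\title{On the Optimal Expressive Power of ReLU DNNs for Finite Element
Functions on Arbitrary Simplicial Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
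ReLU deep neural networks (DNNs) of width $N$ and depth $L$ are known to
represent all univariate continuous piecewise linear functions with $cN^2L$
segments. We extend this result to conforming simplicial meshes of $[0,1]^d$,
with no assumption on the shape, size or valence of the elements. We first
prove that every linear finite element function on a tetrahedral mesh with
$cN^2L$ elements is represented exactly, provided that $N$ exceeds a constant
and $L\ge N^\varepsilon$ for an arbitrary fixed $\varepsilon>0$. We then
obtain the same conclusion in every dimension for $L\ge N^{2d-2+\varepsilon}$.
If the heights of the elements are at least inverse polynomial in their
number, $L\ge N^{2+\varepsilon}$ suffices in every dimension. In all these
cases the number of parameters has the optimal order.
\end{abstract}

\section{Introduction and motivation}
A deep neural network (DNN) with the ReLU activation computes a continuous
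piecewise linear (CPwL) function, and every CPwL function arises in this way.
How much of classical approximation theory passes to networks depends on the
price of this representation. Ideally, a function with $P$ pieces should need
only $\cO(P)$ parameters, however these are divided between width and depth.

On an interval this ideal is attained. Let $\mathcal A_P$ denote the CPwL
functions on $[0,1]$ with at most $P$ segments, and let $\NN_N^L$ denote the
functions given by ReLU DNNs with $L$ hidden layers of $N$ neurons. He proved
the following inclusion and showed that its order is optimal. Up to constants,
the inclusion also follows from Theorem~3.1 of Daubechies et al.~\cite{ddfhp}.

\begin{lemma}[Theorem 3.2 in \cite{he}]\label{lem:he}
For all $N,L\ge1$, we have $\mathcal A_{N^2L}\subset\NN_{6N+4}^{L+1}$ on
$[0,1]$.
\end{lemma}

The proof groups consecutive segments into blocks, so that one neuron serves
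all blocks at once. A general mesh offers no such blocks. Its elements may be
long and thin, they may lie above one another in cycles, and arbitrarily many
of them may share a face. The multivariate case is left open in \cite{he}, and
we divide it into two questions.

\begin{question}\label{q:3}
Can every linear finite element function on an arbitrary mesh of $[0,1]^3$
with $P$ tetrahedra be represented with $N^2L=\cO(P)$, and for which widths?
\end{question}

\begin{question}\label{q:d}
Does such a representation exist on $[0,1]^d$ for every $d$, with a width that
grows as a power of $P$? Is the order $P$ optimal?
\end{question}

We prove that $N\ge C$ and $N^2L\ge CP$ suffice in each of the following cases
(Corollary~\ref{cor:main}). Here $\varepsilon>0$ and $K$ are arbitrary, and $C$
depends only on $d$, $\varepsilon$ and $K$.
\begin{center}
\begin{tabular}{llll}
\hline
Dimension & Conforming mesh & Depth & Width up to nearly\\
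\hline
$d=3$ & arbitrary & $L\ge N^{\varepsilon}$ & $P^{1/2}$\\
any $d$ & arbitrary & $L\ge N^{2d-2+\varepsilon}$ & $P^{1/(2d)}$\\
any $d$ & all heights $\ge P^{-K}$ & $L\ge N^{2+\varepsilon}$ & $P^{1/4}$\\
\hline
\end{tabular}
\end{center}
Since $N^2L=\cO(P)$ forces $N=\cO(P^{1/2})$, the first row answers
Question~\ref{q:3} for every exponent of the width except the endpoint. At the
endpoint we lose a power of $\log P$, and the case of constant depth is not
settled here. All representations are exact at every point of the closed cube.
As in Lemma~\ref{lem:he}, the size of the weights is unrestricted.

Our construction treats real data and combinatorial data separately. One access
to a table of $P$ real numbers takes about $P/N^2$ layers, so only boundedly
many accesses are affordable. One access to a table of $P$ short integers takes
only about $\sqrt P/N$ layers. We show that exact evaluation reduces to
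boundedly many approximate point locations. We then arrange point location so
that it passes through the real data boundedly many times, while it consults
the combinatorial data far more often.

Section~\ref{sec:pre} fixes the notation and provides the two kinds of tables.
Section~\ref{sec:main} contains the representation theorems, and
Section~\ref{sec:opt} the lower bound. Section~\ref{sec:app} records a
consequence for approximation, and Section~\ref{sec:con} lists what remains
open.

\subsection{Related work}
\paragraph{Expressive power of ReLU DNNs}
Arora et al.~\cite{arora} represented all CPwL functions on $\mathbb R^d$ with
depth logarithmic in $d$, and Brunck et al.~\cite{brunck} recently showed that
two hidden layers suffice. Chen, Garudadri and Rao~\cite{chen} use a number of
neurons quadratic in the number of convex pieces. In the plane,
Zanotti~\cite{zanotti} obtained a linear bound. On an interval,
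Nagler~\cite{nagler} gives a variant of Lemma~\ref{lem:he} that tracks the size
of the weights.

\paragraph{ReLU DNNs and finite elements}
Linear finite elements were treated by He et al.~\cite{hlxz}, and on arbitrary
conforming meshes by Longo et al.~\cite{longo}. Yarotsky~\cite{yarotsky} used
constant width on uniform meshes. Recent constructions of fixed depth have
$\cO(P)$ nonzero parameters, either with a discontinuous
activation~\cite{hjx} or with a constant that depends on the
valence~\cite{hx}. All these networks spend at least one neuron per vertex or
element. Arranged in fully connected layers of width $N$, they have in general
at least of order $NP$ parameters. Our theorems remove the factor $N$.

\paragraph{Bit extraction and point location}
Several of our tools are borrowed. Integer tables rest on bit
extraction~\cite{bmm,yarotsky,syz}, and keeping the memory of a machine in one
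neuron goes back to \cite{ss}. Lu et al.~\cite{lu} introduced medians of
shifted copies to control the approximation error on thin exceptional regions.
We combine them with a rescaling around faces, which removes the error
altogether. Our search in three dimensions is a variant of the space sweep of
Preparata and Tamassia~\cite{pt} and Goodrich and Tamassia~\cite{gt}. It uses
separating chains~\cite{lp} and a recursion on time intervals in the spirit of
\cite{eppstein}. Spreading a batch of requests over buckets is the idea behind
batch codes~\cite{ikos}. In general dimension we use cuttings~\cite{chazelle},
the jump-and-walk method~\cite{msz,clm}, and a perturbation as in \cite{em}.

\section{Notation and preliminary}\label{sec:pre}
Throughout, $d\ge2$, $\Omega=[0,1]^d$, $\sigma(t)=\max\{0,t\}$, and $|\cdot|$
is the Euclidean norm. Logarithms are to base $2$. The class $\NN_N^L$ consists
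of the functions $A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1$,
where the $A_i$ are affine and each hidden layer has at most $N$ neurons.
Implied constants may depend on $d$ and $\varepsilon$, but never on $N$, the
mesh or the function.

\begin{notation}
A \emph{mesh} $\T$ is a set of $P$ closed $d$-simplices, called elements, whose
union is $\Omega$ and any two of which are disjoint or meet in a common face.
\begin{itemize}
\item $V_\T$ is the space of continuous functions that are affine on each
element. Its nodal basis function at the vertex $v$ is $\phi_v$.
\item For a vertex $v$ of an element $\tau$, the barycentric coordinate
$\lambda_v^\tau$ is the affine function on $\mathbb R^d$ that equals $\phi_v$
on $\tau$.
\item $h$ is the least height of an element, that is, the least distance from
one of its vertices to the hyperplane of the opposite facet. We put
$\kappa=\log(2/h)$.
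\end{itemize}
Both $\phi_v$ and $\lambda_v^\tau$ are Lipschitz with constant $1/h$. We have
$h\le1$ and $P\ge2$. Each element contains a ball of radius $h/(d+1)$, so
$\log P=\cO(\kappa)$.
\end{notation}

\begin{notation}
Fix $N\ge1$. We consider maps with boundedly many inputs and outputs.
\begin{itemize}
\item A map has \emph{cost} $D$ if it agrees on its domain with a ReLU DNN of
width $\cO(N)$ and depth $\cO(D)$.
\item Let $H$ be a finite union of hyperplanes. A map on $\Omega\setminus H$
has \emph{generic cost} $D$ if, for every $\delta>0$, its restriction to
$\{x:\dist(x,H)\ge\delta\}$ has cost $D$, with constants independent of
$\delta$.
\end{itemize}
\end{notation}

\begin{properties}\label{pro:basic}
We use the following facts freely.
\begin{enumerate}
\item Costs add under composition, and boundedly many values can be carried
along by $t=\sigma(t)-\sigma(-t)$. The median of a bounded number of values has
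cost $1$, since they can be sorted by maxima and minima.
\item For integers $w$ and $a$, the indicator of $w\ge a$ is
$\sigma(w-a+1)-\sigma(w-a)$. For $0\le w\le M$ and a bit $\beta$, we have
$\beta w=\sigma(w-M(1-\beta))$.
\item If $|t|\ge1/M$, the indicator of $t>0$ is $\sigma(Mt)-\sigma(Mt-1)$.
Hence testing the sign of an affine function whose zero set lies in $H$ adds
$\cO(1)$ to a generic cost.
\item For a network $\Phi$, replace every bias $c$ by $cu$, where $u$ is a new
input that is carried along. The resulting network $\widehat\Phi$ has the same
cost and satisfies
\begin{equation}\label{eq:hom}
\widehat\Phi(ux,u)=u\,\Phi(x)\qquad\text{for all }x\text{ and all }u\ge0.
\end{equation}
\end{enumerate}
\end{properties}

We first turn Lemma~\ref{lem:he} into a table of real data.

\begin{lemma}\label{lem:real}
Let $A_1,\dots,A_S$ be affine maps between two spaces of bounded dimension, and
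let $Y$ be a bounded set. The map $(j,y)\mapsto A_j(y)$ on
$\{1,\dots,S\}\times Y$ has cost $1+S/N^2$.
\end{lemma}
\begin{proof}
By rescaling and summing over coordinates, it suffices to treat
$A_j(y)=a_jy+c_j$ with $y\in[-1,1]$. There is a CPwL function $g$ on $[2,3S+1]$
with $2S-1$ segments such that $g(3j+y)=A_j(y)$. Apply Lemma~\ref{lem:he}
to $g$.
\end{proof}

Combinatorial data are handled by \emph{programs}. A program is a fixed list of
instructions for a random access machine with words of $b$ bits: arithmetic,
comparisons, branches and memory accesses. It has a read-only table of
$S\le2^b$ words. We say that it \emph{runs in time} $T$ if it halts within $T$
steps and uses at most $T$ words of working memory. A network keeps the whole
working memory in one neuron, as the integer with these binary digits.

\begin{lemma}\label{lem:prog}
There is an absolute constant $c_0$ such that, for a program running in time
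$T$, the map from the initial to the final working memory has cost
$(Tb)^{c_0}(1+\sqrt S/N)$.
\end{lemma}
\begin{proof}
The leading bit of an $s$-bit integer is found by one comparison and can then
be subtracted. Thus a network of constant width and depth $\cO(s)$ can run
through all the bits, and it can read or overwrite any fixed set of them. To
evaluate a NAND gate, it reads the two arguments $\beta,\beta'$ and appends the
bit $1-\sigma(\beta+\beta'-1)$. A Boolean circuit with at most $s$ inputs, gates
and outputs therefore needs constant width and depth $\cO(s^2)$.

Next, let $w_0,\dots,w_{S-1}$ be the table, extended by zeros, and put
$k=\lceil\sqrt S/N\rceil$. Given $j$, long division finds $q$ and $0\le r<k$
with $j=qk+r$ in $\cO(b)$ layers. Lemma~\ref{lem:real}, with constant maps,
returns
\[
W_q=\sum_{i=0}^{k-1}2^{ib}w_{qk+i}
\]
at cost $1+S/(kN^2)$. Run through the $kb$ bits of $W_q$. For the bit $\beta$
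in position $ib+p$, where $0\le p<b$, add $2^p\sigma(\beta-|r-i|)$ to a running
sum. The sum is $w_j$, so one table access has cost $b(1+\sqrt S/N)$.

One step of the machine consists of a circuit that computes a table address, a
table access, and a circuit that updates the memory and the instruction
counter. Both circuits have size $(Tb)^{\cO(1)}$ with an absolute exponent. We
compose $T$ steps, where a machine that has halted stays idle.
\end{proof}

The cost of a program will be absorbed by the inequality
\begin{equation}\label{eq:absorb}
A\,(1+\sqrt P/N)\le P/N^2+2A^2\qquad(A\ge1).
\end{equation}
The next lemma lets us read many real entries in one pass through a table.

\begin{lemma}\label{lem:bucket}
Let $K,\alpha>0$. Consider at most $P^K$ subsets of a finite set $U$, each with
at most $q\le P^K$ members, and an integer $m\ge qP^\alpha$. Then $U$ can be
divided into $m$ buckets so that each of the subsets has at most
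$c=\lceil2K/\alpha\rceil+1$ members in each bucket.
\end{lemma}
\begin{proof}
Assign buckets independently and uniformly at random. A given subset has $c+1$
members in a common bucket with probability at most
$q^{c+1}m^{-c}\le P^{K-\alpha c}$. The sum over all subsets is at most
$P^{2K-\alpha c}<1$.
\end{proof}

\section{Expressive power of ReLU DNNs on $[0,1]^d$}\label{sec:main}
We first reduce exact representation to approximate point location. We then
locate points in tetrahedral meshes, in meshes of any dimension, and finally in
meshes with a lower bound on the heights. The proofs give width $\cO(N)$. The
theorems as stated follow on replacing $N$ by $\lfloor N/C_0\rfloor$ for a
suitable constant $C_0$.

\subsection{From point location to exact representation}
Put
\[
\rho=\frac{h}{2(d+1)},\qquad \theta=\frac{\rho}{d^2},\qquad
\eta=\frac{\theta h}{8}.
\]
A \emph{locator} is a map, defined on $\Omega$ outside finitely many
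hyperplanes, that sends $x$ to the index of an element $\tau(x)$ with
$\dist(x,\tau(x))\le\eta$.

\begin{proposition}\label{prop:exact}
If $\T$ has a locator of generic cost $D\ge1$, then every $f\in V_\T$ has cost
$D+P/N^2$ on all of $\Omega$.
\end{proposition}
\begin{proof}
We encode a face by an element together with a subset of its vertices, that is,
by an integer of size $\cO(P)$. The proof has four steps.

\paragraph{Selection of a face}
For $z$ in the domain of the locator, let $G(z)$ be the face spanned by the
vertices $v$ of $\tau(z)$ with $\lambda_v^{\tau(z)}(z)>\theta/2$. Let $H$
consist of the exceptional hyperplanes of the locator and all hyperplanes
$\lambda_v^\tau=\theta/2$. By Lemma~\ref{lem:real}, $G$ has generic cost
$D+P/N^2$ on $\Omega\setminus H$. We claim that, for $x\in\Omega$ with
$|x-z|\le\eta$ and every vertex $v$,
\begin{equation}\label{eq:face}
\phi_v(x)\ge\theta\ \Longrightarrow\ v\in G(z)\ \Longrightarrow\ \phi_v(x)>0.
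\end{equation}
Choose $z'\in\tau(z)$ with $|z-z'|\le\eta$. If $v\notin\tau(z)$, then
$\phi_v(z')=0$, so $\phi_v(x)\le2\eta/h<\theta$. If $v\in\tau(z)$, then
$\lambda_v^{\tau(z)}(z')=\phi_v(z')$, so
$|\lambda_v^{\tau(z)}(z)-\phi_v(x)|\le3\eta/h<\theta/2$. This proves
\eqref{eq:face}.

\paragraph{Construction of the shifts}
For $p_1,\dots,p_{2d+1}\in\Omega$, put
$z_i(x)=x+\eta(p_i-x)/\sqrt d$. Then $z_i(x)\in\Omega$ and
$|z_i(x)-x|\le\eta$. Take $d+1$ distinct indices $i$, and for each of them an
affine function $\ell_i$ defining a hyperplane of $H$, with repetitions
allowed. There is a nontrivial relation $\sum_ic_i\nabla\ell_i=0$. The sum
$\sum_ic_i\ell_i(z_i(x))$ is therefore independent of $x$, and it is a
nonconstant affine function of the points $p_i$. Choose these points so that
the finitely many sums obtained in this way are all nonzero.

Then, for every $x$, at most $d$ of the points $z_i(x)$ lie in $H$. The
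$(d+1)$-st smallest of the numbers $\dist(z_i(x),H)$ is thus positive and
continuous on $\Omega$, and it has a minimum $\delta>0$. Fix a network
$\widetilde G$ for $G$ with this $\delta$. For every $x\in\Omega$, we have
$\widetilde G(z_i(x))=G(z_i(x))$ for at least $d+1$ of the $2d+1$ indices.

\paragraph{Rescaling around a face}
Let $\Omega_k$ be the set of $x\in\Omega$ such that $\phi_v(x)\ge\theta$ for at
least $k$ vertices $v$. Then $\Omega_1=\Omega$ and $\Omega_{d+2}=\emptyset$.
Let $x$ lie in an element $\tau$, and let $F$ be a face of $\tau$ with at least
$k$ vertices. Denote by $c_F$ its barycenter, by $\pi_F$ the orthogonal
projection onto $\aff F$, and by $f_F$ the affine extension of $f|_F$ to
$\aff F$. Put
\[
y=x-\pi_Fx,\qquad u=\|y\|_1/\rho .
\]
If $u=0$, then $f(x)=f_F(\pi_Fx)$. If $u>0$, we claim that $x'=c_F+y/u$ belongs
to $\tau\cap\Omega_{k+1}$.

Note that $\rho/\sqrt d\le|y/u|\le\rho$. For a vertex $v$ of $F$, this gives
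$\lambda_v^\tau(x')\ge1/(d+1)-\rho/h\ge\theta$. For any other vertex $v$ of
$\tau$, the function $\lambda_v^\tau$ vanishes on $\aff F$, so
$\lambda_v^\tau(x')=\lambda_v^\tau(x)/u\ge0$. Hence $x'\in\tau$. By convexity
of the distance to $\aff F$,
\[
\rho/\sqrt d\le\dist(x',\aff F)\le\sqrt d\sum_{v\notin F}\lambda_v^\tau(x').
\]
The sum has at most $d$ terms, so one of them is at least $\theta$. The claim
follows. Since $f$ is affine on $\tau$, we also have
\begin{equation}\label{eq:rescale}
f(x)=f_F(\pi_Fx)+u\bigl(f(x')-f(c_F)\bigr).
\end{equation}

\paragraph{Construction of the network}
By downward induction on $k$, we construct networks $M_k$ that agree with $f$
on $\Omega_k$. Take $M_{d+2}=0$. Given $M_{k+1}$, define
\begin{align*}
E_k(F,x)&=f_F(\pi_Fx)-uf(c_F)+\widehat M_{k+1}(uc_F+y,u),\\
M_k(x)&=\operatorname*{median}_{1\le i\le2d+1}
E_k\bigl(\widetilde G(z_i(x)),x\bigr).
\end{align*}
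Here Lemma~\ref{lem:real} computes $y$ and $f_F(\pi_Fx)$ from $(F,x)$, and then
$uc_F$ and $uf(c_F)$ from $(F,u)$. By \eqref{eq:hom} and \eqref{eq:rescale},
$E_k(F,x)=f(x)$ whenever $F$ has at least $k$ vertices and is a face of an
element containing $x$. This includes the case $u=0$, because
$\widehat M_{k+1}(0,0)=0$.

Let $x\in\Omega_k$. A vertex with $\phi_v(x)>0$ belongs to every element that
contains $x$. By \eqref{eq:face}, each correctly computed $G(z_i(x))$ is
therefore a face of the required kind. So at least $d+1$ of the $2d+1$
arguments of the median equal $f(x)$, and $M_k(x)=f(x)$ whatever the others
are. The induction has $d+1$ steps, so $M_1=f$ has cost $D+P/N^2$.
\end{proof}

\subsection{Expressive power on tetrahedral meshes}\label{sec:3d}
Let $d=3$, and let $n$ be the power of two with $4P\le n<8P$. The mesh has at
most $n$ vertices and at most $n$ triangles. We use the coordinates
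\[
t=x_1+\mu x_2+\mu^2x_3,\qquad s=x_2+\mu'x_3,\qquad r=x_3,
\]
with positive integers $\mu,\mu'=\cO(P^2)$. They are chosen so that the vertices
have distinct values of $t$ and no triangle is parallel to the $r$-axis. This
is possible because a pair of vertices excludes at most two values of $\mu$,
and then a triangle excludes at most one value of $\mu'$.

The values of $t$ at the vertices divide $\Omega$ into fewer than $n$
\emph{slabs}. Inside a slab, a plane $t=\mathrm{const}$ cuts $\Omega$ in a
convex polygon. The edges, triangles and tetrahedra that it meets form the
\emph{nodes}, \emph{arcs} and convex \emph{cells} of a subdivision of this
polygon. We regard $s$ as horizontal and $r$ as vertical. No arc is vertical,
and we direct every arc from left to right. The polygon has a unique leftmost
node, the \emph{source}, and a unique rightmost node, the \emph{sink}. By
convexity of the polygon and of the cells, every node except the source has an
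entering arc, and every node except the sink has a leaving arc.

We attach three pointers to an arc $a$ with right endpoint $w$.
\begin{itemize}
\item $\lft(a)$ is the highest arc entering the left endpoint of $a$, or $a$
itself if there is none.
\item $\rgt(a)$ is the lowest arc leaving $w$, or $a$ itself if there is none.
\item $\nxt(a)=\rgt(a)$ if $a$ is the highest arc entering $w$. Otherwise
$\nxt(a)$ is the first arc of the upper boundary of the cell directly above
$a$.
\end{itemize}
Following $\lft$ and $\rgt$ from $a$ gives a path $\gamma(a)$ from the source to
the sink.

\begin{lemma}\label{lem:sweep}
Let $a_0$ be the lowest arc leaving the source, and let $a_k=\nxt^k(a_0)$. Then
$\gamma(a_0)$ is the lower boundary of the polygon and $\gamma(a_n)$ is its
upper boundary. The path $\gamma(a_{k+1})$ either equals $\gamma(a_k)$, or
arises from it by replacing the lower boundary of the cell above $a_k$ with the
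upper boundary of that cell.
\end{lemma}
\begin{proof}
Let $w$ be the right endpoint of an arc $a$. If $a$ is the highest arc entering
$w$, then $\gamma(\nxt(a))=\gamma(a)$ by the definitions.

Otherwise, the cell $Q$ above $a$ has two sides entering $w$, so $w$ is its
rightmost node. At an inner node of the lower boundary of $Q$, the upward
direction points into $Q$. The side of $Q$ that enters this node is therefore
the highest entering arc. Hence $\gamma(a)$ contains the lower boundary of $Q$.
In the same way, $\gamma(\nxt(a))$ contains the upper boundary of $Q$. To the
left and to the right of $Q$, the two paths follow the same rule from the same
node, so they coincide there.

Each step thus raises the path, or keeps the path and moves the arc to the
right, until the highest arc entering the sink is reached. No arc is repeated
before then, so $a_n$ is this arc. Finally, lowest leaving arcs from the source
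trace the lower boundary, and highest entering arcs from the sink trace the
upper boundary.
\end{proof}

We now view the pointers as maps on the set of all triangles, which fix the
triangles that the plane misses. A triangle containing an edge $e$ spans a
half-plane that is invariant under translation along $e$. Hence the directions
of the arcs at the node $e$ do not depend on $t$. The pointers of a triangle
$a$ are therefore determined by which edges of the tetrahedra containing $a$
meet the plane. These tetrahedra have at most five vertices in total. So the
pointers depend only on the slab, and \emph{each pointer of each triangle
changes at most five times} as the slab varies. This makes it cheap to iterate
them.

\begin{lemma}\label{lem:iterate}
Let $g_1,\dots,g_n$ be maps from a set $X$ of at most $n$ symbols to itself.
Suppose that, for each $a\in X$, the sequence $g_1(a),\dots,g_n(a)$ changes at
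most five times. Then a program with $b=\cO(\log n)$, $S=\cO(n\log^2n)$ and
$T=\cO(\log^3n)$ computes the iterate $g_i^k(a)$ from $i$, $a$ and
$0\le k\le n$.
\end{lemma}
\begin{proof}
For a dyadic interval $I\subset\{1,\dots,n\}$, let $X_I$ be the set of symbols
$a$ for which $g_i(a)$ is not constant on $I$. A symbol belongs to $X_I$ for at
most five intervals of each length, so $\sum_I|X_I|=\cO(n\log n)$. We store the
changes of every symbol, which lets us evaluate $g_i$ and test membership in
$X_I$.

Given $i$, let $I_1\supset\dots\supset I_m=\{i\}$ be the dyadic intervals
containing it. Put $X_0=X$ and $X_j=X_{I_j}$, so that
$X_0\supset X_1\supset\dots\supset X_m=\emptyset$. For $j<m$ and $a\in X_j$, the
\emph{$j$-excursion} of $a$ is the sequence $g_i(a),g_i^2(a),\dots$ up to and
including its first term in $X_{j+1}$. It is infinite if there is no such term.
It is determined by $I_{j+1}$ and $g_i(a)$, and the latter takes at most six
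values. So there are $\cO(n\log n)$ triples $(I_{j+1},a,g_i(a))$ in all.

For each triple and each $0\le l\le\log n$, consider the $2^l$-th of those terms
of the excursion that lie in $X_j$. If it exists and its position in the
excursion is at most $n$, we store the term and the position. These
$\cO(n\log^2n)$ records are sorted, so that each is found in time
$\cO(\log n)$.

The program keeps a current symbol and a budget, initially $a$ and $k$. A jump
along a record deducts the stored position from the budget. A
\emph{$j$-slide} from a symbol of $X_j$ tries $l=\log n,\dots,0$ in turn. It
jumps whenever the record of the current symbol exists and the budget allows,
and it stops if a jump lands in $X_{j+1}$. The excursion of an intermediate
term is the tail of the original excursion. By binary expansion, the slide
therefore reaches the last term in $X_j$ of the excursion that is within the
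budget, and it stays put if there is none.

We define a procedure $\mathrm{Advance}_j$ that moves from a symbol of $X_j$ to
the last visit of its orbit to $X_j$ within the budget.
\begin{enumerate}
\item If the current symbol is not in $X_{j+1}$, perform a $j$-slide.
\item If the current symbol is now in $X_{j+1}$, call $\mathrm{Advance}_{j+1}$
and then perform a $j$-slide.
\end{enumerate}
If the second step is skipped, the budget ends before the excursion does, and
the result is correct. Otherwise, by downward induction on $j$, the orbit does
not return to $X_{j+1}$ within the budget left by $\mathrm{Advance}_{j+1}$. The
remaining steps then lie in a single excursion, and the last slide gives the
correct result. Thus $\mathrm{Advance}_0$ returns $g_i^k(a)$. It makes at most
$2m$ slides, each in time $\cO(\log^2n)$.
\end{proof}

We can now answer Question~\ref{q:3}.

\begin{theorem}\label{thm:3d}
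For every $\varepsilon>0$ there is a constant $C$ such that, for every mesh $\T$
of $[0,1]^3$ with $P$ elements and every $N\ge C$,
\[
V_\T\subset\NN_N^L\qquad\text{whenever}\qquad
L\ge C\Bigl(\frac{P}{N^2}+P^\varepsilon\Bigr).
\]
The inclusion also holds whenever $L\ge C\bigl(PN^{-2}\log^2P+\log^CP\bigr)$.
\end{theorem}
\begin{proof}
We may assume $\varepsilon\le1$. By Proposition~\ref{prop:exact}, it suffices to
construct a locator.

\paragraph{The search}
Write $s=s_e(t)$ on the line of an edge $e$, and $r=r_a(t,s)$ on the plane of a
triangle $a$. A \emph{test} asks for the sign at $x$ of one of the $\cO(P)$
affine functions
\[
t-t(v),\qquad s-s_e(t),\qquad r-r_a(t,s),
\]
where $v$ is a vertex. Let $H$ be the union of their zero sets. A point
$x\in\Omega\setminus H$ is interior to an element, which we find by three
searches.

The first search finds the slab of $x$ by tests of the first kind. We then work
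in the plane $t=t(x)$. The \emph{outer search} finds the last
$k\in\{0,\dots,n\}$ such that $x$ is above $\gamma(a_k)$. By
Lemma~\ref{lem:sweep}, this condition is monotone in $k$, and $x$ lies in the
element directly above $a_k$.

To compare $x$ with a path $\gamma(a)$, consider the sequence
\[
\lft^n(a),\dots,\lft(a),\ a,\ \rgt(a),\dots,\rgt^n(a).
\]
An \emph{inner search}, with tests of the second kind, finds its last term whose
left endpoint is to the left of $x$. This arc meets the vertical line through
$x$, and one test of the third kind completes the comparison.

Lemma~\ref{lem:iterate} supplies any required iterate without tests. Besides
its tables, we store $a_0$ for each slab and $\cO(1)$ words of incidence data
for each triangle.

\paragraph{Arrangement in rounds}
Let $2\le B\le P$ be an integer. With $B$ equally spaced probes at a time, a
monotone condition on $\cO(P)$ positions is searched in $\cO(\log P/\log B)$
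stages. We run the $B$ inner searches of an outer stage simultaneously. The
whole procedure then has $\cO((\log P/\log B)^2)$ \emph{rounds}. Each round has
at most $B^2$ tests, which are determined by the answers of earlier rounds. A
program with $b=\cO(\log P)$ and $S=\cO(P\log^2P)$ lists them in time
$\cO(B^2\log^3P)$.

\paragraph{Construction of the network}
Take $B=\lceil P^\alpha\rceil$, with $\alpha\in(0,1)$ to be fixed below. The
number of rounds is then bounded. The entire run depends only on the cell of
the arrangement of $H$ that contains $x$, and there are $\cO(P^3)$ cells. Hence
only $\cO(P^3)$ sets of tests ever form a round. By Lemma~\ref{lem:bucket}, we
can divide the tests into $B^3$ buckets so that every round has at most
$c=\cO(1)$ tests in each bucket. We add the bucket of each test, and its index
there, to the table of the program.

In each round the network first lists the tests. It then visits the nonempty
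buckets in a fixed order and repeats the following $c$ times at each of them. A
program selects an unanswered test of the round from this bucket, or a dummy
test from the bucket if none is left. Lemma~\ref{lem:real}, applied to this
bucket alone, evaluates the affine function at $x$. Its sign is written into the
working memory.

If the buckets have sizes $n_1,n_2,\dots$, the evaluations in one round have
total generic cost
\[
c\sum_i\bigl(1+n_i/N^2\bigr)=\cO\bigl(B^3+P/N^2\bigr).
\]
There are also $\cO(B^3)$ program runs. By Lemma~\ref{lem:prog}, their total
cost is $(B\log P)^{c_1}(1+\sqrt P/N)$, where $c_1\ge3$ is an absolute
constant. By \eqref{eq:absorb}, the locator has generic cost
$P/N^2+(B\log P)^{2c_1}$. The choice $\alpha=\varepsilon/(3c_1)$ proves the
first assertion.

For the second, take $B=2$ and evaluate each of the $\cO(\log^2P)$ tests by
applying Lemma~\ref{lem:real} to the full list. The programs now cost
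$(\log P)^{\cO(1)}(1+\sqrt P/N)$, and \eqref{eq:absorb} applies again.
\end{proof}

\subsection{From three dimensions to $d$ dimensions}
In general dimension we replace the sweep by hierarchical cuttings.

\begin{lemma}[Chazelle \cite{chazelle}]\label{lem:cut}
Given $n$ hyperplanes in $\mathbb R^d$ and $1\le r\le n$, there is a tree of
possibly unbounded simplices with root $\mathbb R^d$, depth $\cO(\log(2r))$ and
$\cO(r^d)$ nodes. Each inner node is subdivided by its $\cO(1)$ children, and
the interior of each leaf meets at most $n/r$ of the hyperplanes.
\end{lemma}

\begin{theorem}\label{thm:d}
For every $d\ge2$ and $\varepsilon>0$ there is a constant $C$ such that, for
every mesh $\T$ of $[0,1]^d$ with $P$ elements and every $N\ge C$,
\[
V_\T\subset\NN_N^L\qquad\text{whenever}\qquad
L\ge C\Bigl(\frac{P}{N^2}+P^{1-1/d+\varepsilon}\Bigr).
\]
\end{theorem}
\begin{proof}
We may assume $\varepsilon\le1/d$. Dilate each element $\tau$ slightly about its
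barycenter to a simplex $\tau^+$ within distance $\eta$ of $\tau$. Choose the
ratios so that the $(d+1)P$ facet hyperplanes are distinct, and apply
Lemma~\ref{lem:cut} to them with $r=P^{1/d-\varepsilon/3}$. Let $H$ consist of
these hyperplanes and those that bound the nodes of the tree.

We give each leaf $\Delta$ a list of candidates. If its interior lies in some
$\tau^+$, the list consists of one such $\tau$. Otherwise it consists of all
$\tau$ for which $\tau^+$ meets the interior of $\Delta$. In the second case, a
facet of each of these $\tau^+$ meets the interior of $\Delta$. So every list has
at most $q=(d+1)P/r$ members. In both cases, each point of
$(\Delta\cap\Omega)\setminus H$ lies in $\tau^+$ for some candidate $\tau$.

By Lemma~\ref{lem:bucket}, divide the elements into
$m=\lceil qP^{\varepsilon/3}\rceil$ buckets so that every list has at most
$c=\cO(1)$ members in each. Encode the list of $\Delta$ by a single integer
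$W_\Delta$. It has $c$ fields of $\cO(\log P)$ bits for each nonempty bucket,
which hold indices within that bucket. Unused fields hold an arbitrary valid
index.

The network first descends to the leaf $\Delta$ containing $x$. At each level it
obtains the children and their bounding affine functions from
Lemma~\ref{lem:real}, and it tests signs. A leaf is treated as its own child.
The same lemma then returns $W_\Delta$. The generic cost so far is
$(1+r^d/N^2)\log P=\cO(\log P+P/N^2)$.

The network now removes the fields of $W_\Delta$ one at a time, in
$\cO(\log P)$ layers each. For each field, Lemma~\ref{lem:real} applied to the
corresponding bucket returns the global index of an element $\tau$ and the
barycentric coordinates of $x$ in $\tau^+$. If these are all positive, the
network overwrites its output with this index. The result is a locator of
generic cost
\[
P/N^2+m\log P=\cO\bigl(P/N^2+P^{1-1/d+\varepsilon}\bigr).
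\]
Proposition~\ref{prop:exact} completes the proof.
\end{proof}

\subsection{An exponent that does not depend on the dimension}
A locator may err by $\eta$, so it needs only $\cO(\kappa)$ digits of the mesh.
If $\kappa$ is moderate, all geometric tests can therefore be left to programs.

\begin{lemma}\label{lem:round}
There are an integer $b=\cO(\kappa)$ and a mesh
$\overline\T=\{\bar\tau:\tau\in\T\}$ with vertices in $2^{-b}\mathbb Z^d$ such
that each point of $\bar\tau$ is within $\eta/2$ of $\tau$. For every constant
$K$, there is also a map $x\mapsto x^*\in\Omega$ of generic cost $\kappa$ with
the following properties. The coordinates of $x^*$ have $\cO(\kappa)$ binary
digits, $|x-x^*|\le\eta/2$, and $x^*$ lies on no hyperplane whose equation has
integer coefficients bounded by $2^{Kb}$.
\end{lemma}
\begin{proof}
Let $b$ be least with $\sqrt d\,2^{-b}\le\eta/2$. Write $\bar x$ for the point
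obtained by rounding the coordinates of $x$ down to multiples of $2^{-b}$, and
put $\Psi=\sum_v\bar v\,\phi_v$. The map $\Psi-\mathrm{id}$ is bounded by
$\eta/2$ and has Lipschitz constant at most $(d+1)\eta/(2h)<1$. So $\Psi$ is
injective. It maps $\Omega$ into itself and each facet of $\Omega$ into itself.
By invariance of domain, $\Psi(\operatorname{int}\Omega)$ is open. It therefore
equals $\Psi(\Omega)\cap\operatorname{int}\Omega$, which is closed in
$\operatorname{int}\Omega$. Hence $\Psi(\Omega)=\Omega$, and the simplices
$\bar\tau=\Psi(\tau)$ form a mesh.

Put $x^*=\bar x+(\omega,\omega^2,\dots,\omega^d)$ with $\omega=2^{-K'b}$. Away
from the hyperplanes of the grid $2^{-b}\mathbb Z^d$, the point $\bar x$ is
found by $db$ sign tests, and $x$ and $x^*$ lie in the same grid cube. Let
$\ell=0$ be an equation as in the statement. Then $2^b\ell(x^*)$ is the value at
$\omega$ of a nonzero integer polynomial with coefficients bounded by
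$M=(d+1)2^{(K+1)b}$. Its nonzero roots have modulus at least $1/(1+M)$, which
exceeds $\omega$ for a large integer constant $K'$.
\end{proof}

In particular, finding a simplex $\bar\tau$ that contains $x^*$ gives a locator
for $\T$.

\begin{theorem}\label{thm:kappa}
For every $d\ge2$ there is a constant $C$ such that, for every mesh $\T$ of
$[0,1]^d$ with $P$ elements and every $N\ge C$,
\[
V_\T\subset\NN_N^L\qquad\text{whenever}\qquad
L\ge C\Bigl(\frac{P}{N^2}+\sqrt P\,\kappa^C\Bigr).
\]
For $d=3$, it suffices that $L\ge C(P/N^2+\kappa^C)$.
\end{theorem}
\begin{proof}
For $d=3$, run the search of Theorem~\ref{thm:3d} with $B=2$ on $\overline\T$
and $x^*$. After clearing denominators, all tests have integer coefficients of
$\cO(\kappa)$ bits. None vanishes at $x^*$ if $K$ is large, and the program can
evaluate them itself. The generic cost is $\kappa^{\cO(1)}(1+\sqrt P/N)$. The
last assertion follows from \eqref{eq:absorb} and
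Proposition~\ref{prop:exact}. For general $d$ we proceed in three steps.

\paragraph{Choice of a sample}
Use Lemma~\ref{lem:round} to fix a point $o\in\Omega$ with $\cO(\kappa)$ digits
that lies on no facet hyperplane of $\overline\T$. Consider these hyperplanes
together with those spanned by $o$ and a $(d-2)$-face. There are $\cO(P)$ of
them, and $x^*$ avoids them all if it is formed with a larger constant $K$. The
segment from $o$ to $x^*$ then misses all $(d-2)$-faces. It passes through a
sequence of distinct elements, in which consecutive ones share a facet. This
sequence is constant on each cell of the arrangement, so there are $\cO(P^d)$
sequences.

Put $k=\lceil P^{1/4}\rceil$. A sample of $j$ independent random elements misses
a given set of $k$ elements with probability at most $e^{-jk/P}$. Hence some set
$\mathcal S$ of $\cO(P^{3/4}\log P)$ elements contains one of the last $k$ terms
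of every sequence of length at least $k$. We add the element containing $o$ to
$\mathcal S$.

\paragraph{The jump}
We find the last member of $\mathcal S$ on the segment. Divide $\mathcal S$
evenly among $\min\{N,|\mathcal S|\}$ parallel subnetworks of constant width.
Each examines its elements in turn. It remembers the one that the segment
leaves last, if any, together with the point of exit. One examination is a
Boolean circuit of size $\kappa^{\cO(1)}$ with the element built in, so the
first part of the proof of Lemma~\ref{lem:prog} applies. The results are
compared in pairs in $\cO(\log P)$ further stages. The cost is
$\kappa^{\cO(1)}(1+P^{3/4}/N)$.

\paragraph{The walk}
From this element, at most $k$ steps along the segment lead to the element
containing $x^*$. In one step a program reads the vertices and neighbors of the
current element from a table of $\cO(P)$ words of $\cO(\kappa)$ bits. If the
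element contains $x^*$, it stays. Otherwise it crosses the facet through which
the segment leaves. By Lemma~\ref{lem:prog}, a step has cost
$\kappa^{\cO(1)}(1+\sqrt P/N)$.

The locator thus has generic cost $P^{1/4}\kappa^{\cO(1)}(1+\sqrt P/N)$. We
conclude by \eqref{eq:absorb} and Proposition~\ref{prop:exact}.
\end{proof}

The three theorems can be put in the form of Lemma~\ref{lem:he}.

\begin{corollary}\label{cor:main}
Let $\T$ be a mesh of $[0,1]^d$ with $P$ elements, and assume one of the
following:
\begin{enumerate}
\item $d=3$ and $\gamma>0$;
\item $\gamma>2d-2$;
\item $\gamma>2$ and $h\ge P^{-K}$.
\end{enumerate}
There is a constant $C$, depending only on $d$, $\gamma$ and, in the last case,
$K$, such that $V_\T\subset\NN_N^L$ whenever $N\ge C$, $L\ge N^\gamma$ and
$N^2L\ge CP$.
\end{corollary}
\begin{proof}
We have $L\ge CP/N^2$. Moreover $L^{1+2/\gamma}\ge N^2L$, so
$L\ge(CP)^{\gamma/(\gamma+2)}$. In the three cases this exponent exceeds $0$,
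$1-1/d$ and $1/2$, respectively, and in the last case $\kappa=\cO(\log P)$. For
large $C$, Theorems~\ref{thm:3d}, \ref{thm:d} and \ref{thm:kappa} apply in turn.
\end{proof}

\section{The optimality of the expressivity}\label{sec:opt}
A standard dimension count shows that the condition $N^2L\ge CP$ cannot be
weakened, apart from the constant. This completes the answer to
Question~\ref{q:d}.

\begin{theorem}
There is a constant $c=c(d)>0$ such that $V_\T\subset\NN_N^L$ implies
$N^2L\ge c\,\nu$, where $\nu$ is the number of vertices of $\T$. In particular,
for every $P\ge d!$, some uniform mesh with at most $P$ elements requires
$N^2L\ge cP/d!$.
\end{theorem}
\begin{proof}
The architecture has $W=\cO(N^2L)$ parameters. The map from the parameters to
the values at the vertices is a locally Lipschitz map from $\mathbb R^W$ to
$\mathbb R^\nu$, and by assumption it is onto. Such maps do not increase
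Hausdorff dimension, so $W\ge\nu$. For $m=\lfloor(P/d!)^{1/d}\rfloor$, the
standard triangulation of the grid of spacing $1/m$ has $d!\,m^d\le P$ elements
and $(m+1)^d>P/d!$ vertices.
\end{proof}

The theorem also gives $NL\ge\sqrt{cP/d!}$ for the number of neurons. On the
other hand, the second assertion of Theorem~\ref{thm:3d}, with $N$ of order
$\sqrt P$, uses $\sqrt P(\log P)^{\cO(1)}$ neurons on every tetrahedral mesh.
In three dimensions, the worst-case number of neurons is thus determined up to
a power of $\log P$.

\section{An approximation result for adaptive meshes}\label{sec:app}
Because the representation is exact, it transfers error bounds in any norm,
including those of $W^{1,p}(\Omega)$. For a function $g$ and a norm
$\|\cdot\|$, let $e_P(g)$ be the infimum of $\|g-f\|$ over all $f\in V_\T$ and
all meshes with at most $P$ elements. The first two cases of
Corollary~\ref{cor:main} give the following at once.

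\begin{corollary}
Let $\gamma>0$ if $d=3$, and $\gamma>2d-2$ otherwise. There is a constant
$C=C(d,\gamma)$ such that, for $N\ge C$ and $L\ge N^\gamma$,
\[
\inf_{\widetilde f\in\NN_N^L}\|g-\widetilde f\|\le e_{\lfloor N^2L/C\rfloor}(g).
\]
\end{corollary}

For these widths and depths, every rate of adaptive linear finite elements in
the number of elements is therefore a rate of fully connected ReLU DNNs in the
number of parameters. This includes the strongly anisotropic meshes used for
boundary layers and edge singularities.

\section{Conclusion}\label{sec:con}
We have extended the optimal relation $N^2L=\cO(P)$ from partitions of an
interval to arbitrary conforming simplicial meshes. It holds for widths up to
$P^{1/2-\varepsilon}$ in three dimensions and up to $P^{1/(2d)-\varepsilon}$ in
dimension $d$. When the heights are at least inverse polynomial, it holds up to
$P^{1/4-\varepsilon}$ in every dimension.

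Our arguments leave several questions open. They do not give constant depth
with width $\cO(\sqrt P)$ on arbitrary tetrahedral meshes, nor widths near
$\sqrt P$ for $d\ge4$. By Proposition~\ref{prop:exact}, both would follow from
better approximate point location. They also do not cover partitions into
general convex polytopes. Finally, our weights carry many digits, and it would
be useful to know which widths remain possible when their size and precision
are restricted.

\end{document}
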